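# Hedge against Best Response Can Amplify Payoff Perturbations Exponentially in the Number of Actions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mirror Descent against a best-responding opponent was recently proposed as a dynamics whose last iterate tolerates time-varying payoffs, with one guarantee covering both Hedge and projected gradient descent (PGD). We show that their worst-case robustness differs exponentially. Consider zero-sum games with payoffs in $[-1,1]$, $n$ actions for the learner, adversarial perturbations of size $\delta$, and vanishing nonsummable step sizes. The long-run exploitability of PGD is $O(n\delta)$. For Hedge, the worst case lies between $2^{n-O(\log n)}\delta$ and $O(2^n\delta)$ whenever $e^{-2^n}\le\delta\le2^{-n}$, and perturbations of size $2^{-n/6}$ can cause constant exploitability infinitely often. These games have exponentially many columns, but an amplification of $2^{\Omega(n)}$ persists in $n\times n$ games. When perturbations decay as $t^{-\varepsilon}$ with $\varepsilon<1/2$, the worst-case error of Hedge in round $T$, optimized over all step-size sequences in $(0,1]$, is $\Theta(T^{-\varepsilon}\log T)$ already with $O(\log\log T)$ actions. For constant step sizes, the exponential factor appears even without perturbations.

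## KEYWORDS

Last-iterate convergence, Heterogeneous learning, Perturbed zero-sum games, Hedge, Lower bounds

## 1 INTRODUCTION

In heterogeneous learning, the players of a game follow different update rules. The basic example pairs a Mirror Descent (MD) learner with an opponent who best-responds in every round [7, 13]. A recent paper [1] studies this dynamics under changing payoffs. For games $A+\mathcal E_t$ with $\|\mathcal E_t\|=O(t^{-\varepsilon})$, and step sizes $t^{-p}$ with $\max\{1/2,1-\varepsilon\}<p\le1$, it states that the semi-duality gap of the last iterate is $o(t^{p-1})$. The guarantee is the same for Hedge and for projected gradient descent (PGD).

For $\varepsilon<1/2$, this rate approaches $t^{-\varepsilon}$, the size of the perturbation itself. One might hope to improve it to a bound, valid for all games, saying that the last iterate is as accurate as the payoffs, up to a mild factor in the number $n$ of the learner's actions. Hedge looks like the better candidate, since its regret depends only logarithmically on $n$. We therefore ask:

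**By how much can the last iterate of heterogeneous learning amplify a perturbation of the payoffs?**

**Our Contributions.** The factor is at most linear in $n$ for PGD and can be exponential for Hedge. Throughout, payoffs lie in $[-1,1]$, step sizes lie in $(0,1]$, and the learner starts from the uniform strategy.

- For perturbations of size $\delta\le2^{-n}$ and any vanishing nonsummable step sizes, the worst limiting gap of Hedge is at least $2^{n-O(\log n)}\delta$ and at most $O\big((2^n+\log\frac1\delta)\delta\big)$. For PGD it is $O(n\delta)$. Perturbations of size $2^{-n/6}$ can force a constant gap on Hedge (Theorem 4). Exponential amplification also occurs in $n\times n$ games (Theorem 7).
- For perturbations of size $t^{-\varepsilon}$ with $\varepsilon<1/2$, no step-size sequence gives Hedge a worst-case gap below order $T^{-\varepsilon}\min\{2^{n/6},\log T\}$ in round $T$. This is tight for $6\log_2\ln T\le n\le T$ (Theorem 8).
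- In time-invariant games with exact and unique best responses, Hedge with step size $T^{-1/2}$ can have gap $2^{n-O(\log n)}/\sqrt T$ in round $T$, for all large $T$ (Theorem 9).

The hard games depend on $\delta$, on the constant step size, or on $T$. They limit guarantees that are uniform over games, and they do not contradict asymptotic convergence in a fixed game with vanishing perturbations.

### 1.1 Comparison with Related Work

**Last Iterates of Subgradient Methods.** MD against best response is the mirror subgradient method for the value function. With standard step sizes, dimension-free last-iterate bounds lose a factor $\log T$ [8, 12, 15]. When subgradients are exact, horizon-dependent schedules remove this factor [9, 17]. Theorem 8 shows that they cannot do so for Hedge under perturbations.

Koren and Segal [11] asked what happens in fixed dimension $d$. Beretta et al. [4], the closest work to ours, settled the Euclidean case. For an $L$-Lipschitz objective and constant step $\eta$, the last iterate exceeds the best one by at most $d\eta L^2$, and linear growth in $d$ is necessary. Our upper bounds build on their last-visit argument, and the bound for PGD is a direct adaptation of it. Our main contribution is the lower bounds. We know of no earlier one for this dynamics that is exponential in $n$.

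**Time-Varying Games and the Memory of Hedge.** Feng et al. [6] prove convergence of optimistic and extra-gradient methods under summable perturbations, an assumption that [1] relaxes for heterogeneous learning. That Hedge is slow to forget old losses drives lower bounds for optimistic self-play [5] and for potential games [2]. The latter paper also uses long induced paths in the hypercube against fictitious play. Those works use memory to delay convergence, whereas we use it to move the iterates away from equilibrium. Vansover-Hager et al. [16] show that entropic MD can amplify a change in its initialization exponentially in time, which concerns the distance between two runs rather than suboptimality. Our set systems are weighted, one-sided versions of cover-free families [10] on paths, which Parida and Moura [14] also construct from Gray codes.

## 2 PRELIMINARIES

**Notations.** We write $[r]=\{1,\dots,r\}$, $a_+=\max\{a,0\}$ and $\|A\|_{\max}=\max_{i,j}|a_{ij}|$. The all-ones vector is $\mathbf 1$, the indicator of $[r]$ is $\mathbf 1_r$, and $\mathbf e_b$ is a unit vector. Vectors in $\mathbb R^r$ are padded with zeros when needed, and $|d|$ is taken coordinatewise. The symbols $c,C,n_0,\delta_0$ denote positive absolute constants.

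### 2.1 Perturbed Zero-Sum Games

Let $\mathcal G_n$ be the set of loss matrices with at most $n$ rows, finitely many columns, and entries in $[-1,1]$. For $A\in\mathcal G_n$, the value function and the *semi-duality gap*, or exploitability, are
$$V_A(x)=\max_y x^\top Ay,\qquad \mathrm{Gap}(x)=V_A(x)-\min_zV_A(z),$$
where $x,y,z$ are mixed strategies. The *payoff* of a column $a$ at $x$ is $\langle a,x\rangle$. In round $t\ge1$ the game is $C_t=A+\mathcal E_t$, with $\|\mathcal E_t\|_{\max}\le1$.

### 2.2 Mirror Descent against Best Response

Starting from the uniform strategy $x_1$, with step sizes $\eta_t\in(0,1]$, the dynamics is
$$y_t\in\arg\max_y x_t^\top C_ty,\qquad x_{t+1}=\arg\min_x\{\eta_t\langle C_ty_t,x\rangle+D(x,x_t)\}.\tag{MD-BR}$$
For PGD, $D(z,x)=\frac12\|z-x\|_2^2$. For Hedge, $D$ is the KL divergence, so $x_{t+1,b}\propto x_{t,b}e^{-\eta_t(C_ty_t)_b}$. Adding a multiple of $\mathbf 1$ to the loss vector does not change the update.

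**LEMMA 1.** *Let $\nu=1$ for Hedge and $\nu=n$ for PGD, and put $\rho_t=2\|\mathcal E_t\|_{\max}+2\nu\eta_t$. Then $|V_A(x_{t+1})-V_A(x_t)|\le\rho_t$, and for every strategy $z$,*
$$D(z,x_{t+1})\le D(z,x_t)+\eta_t\big(V_A(z)-V_A(x_t)+\rho_t\big).\tag{1}$$

## 3 SETUP AND CONSTRUCTION

Hedge can suppress an action so strongly that the action stays negligible for a long time, even while it is the most profitable one. We use this to lead Hedge along exponentially many faces of the simplex. In stage $j$, a set $Z_j$ of actions is suppressed. The opponent's column pays about $j$ small units, minus a penalty for the learner's mass on $Z_j$. Before the actions in $Z_j$ recover, a small extra loss suppresses $Z_{j+1}$. The value then rises by one unit per stage, provided the columns of later stages remain unattractive. The following definition ensures this.

A **staircase** consists of nonempty sets $Z_1,\dots,Z_K\subseteq[r]$, with consecutive sets distinct, and weights $w_b\in[1,G]$. With $Z_0=\emptyset$ and $w(S)=\sum_{b\in S}w_b$, we require
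$$w\big(Z_k\setminus(Z_j\cup Z_{j+1})\big)\ge k-j-1\qquad(0\le j<k\le K).\tag{2}$$
Its *cost* is $\Lambda=\sum_{j=0}^{K-1}\ln\big(2w(Z_j\triangle Z_{j+1})\big)$. Let $\chi_j$ be the vector equal to $w$ on $Z_j$ and zero elsewhere. Taking $j=0$ and $k=K$ in (2) shows that $K\le rG$.

In both examples below, $R\ge2$ and $K=2^R$. For $j\in[K]$, write $j-1=\sum_{i=1}^R\beta_i2^{i-1}$ in binary, set $\beta_{R+1}=0$, and let $g_i(j)=\beta_i\oplus\beta_{i+1}$. This is the reflected Gray code. Consecutive words differ in one bit, and bit $i$ changes $2^{R-i}$ times.

**EXAMPLE 1 (GRAY STAIRCASE).** *Take disjoint blocks $B(i,\beta)$ for $i\in[R]$ and $\beta\in\{0,1\}$. Block $B(i,\beta)$ has $\lceil R2^{i-R}\rceil$ elements of equal weight and total weight $2^i$. Let $Z_j=\bigcup_iB(i,g_i(j))$.*

**EXAMPLE 2 (CHECKSUM STAIRCASE).** *Let $Y_j=\{i:g_i(j)=1\}$, with label $\big(|Y_j|,\ \sum_{i\in Y_j}i\bmod R\big)$. Assign to each possible label a tag, a subset of $O(\log R)$ new elements, so that no tag lies in the union of two others. Let $Z_j$ be $Y_j$ together with the tag of its label. All weights equal $K$.*

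**LEMMA 2.** *Example 1 is a staircase with $r\le6R$, $G=K/R$ and $\Lambda\le4K$. Example 2 is a staircase with $r=R+O(\log R)$ and $G=K$.*

A *segment* is a curve $s\mapsto(\omega^0_be^{-sd_b})_{b\in[r]}$, $0\le s\le\tau$, with *direction* $d\ne0$ and *duration* $\tau\ge1$. It describes the unnormalized weights of Hedge under the fixed loss $d$.

**LEMMA 3 (TOUR).** *For every staircase and $\kappa\in(0,1]$, there is a chain of segments in $(0,1]^r$ that starts and ends at $\mathbf 1_r$. Its segments carry the levels $0,1,1,2,2,\dots,K,K,\dots,1,1,0$ in this order, and the first direction is nonnegative. If $\omega$ lies on a segment of level $j$ and direction $d$, then:*

1. *$\|d+\chi_j\|_\infty\le\kappa G/2$, and hence $\|d\|_\infty\le3G/2$.*
2. *$\langle|d|,\omega\rangle\le\kappa$ and $\langle\chi_j,\omega\rangle\le\kappa$.*
3. *For every segment of level $k$ and direction $d'$,*
$$\langle\chi_k,\omega\rangle\ge(k-j-1)_+,\qquad\langle d',\omega\rangle\le\tfrac12-\tfrac12(k-j-1)_+ .$$

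*For $\kappa=1$, the total duration is at most $e^{8\Lambda}\ln(3rG)$.*

We call this chain the *tour*. Its first segment has level $0$, so it can be *slowed*: replacing $(d,\tau)$ by $(\gamma d,\tau/\gamma)$ with $0<\gamma\le1$ preserves properties 1–3.

## 4 LAST-ITERATE ANALYSIS

### 4.1 Amplification of Bounded Perturbations

Fix the step sizes. Let $\Gamma_n(\delta)$ be the supremum of $\limsup_t\mathrm{Gap}(x_t)$ over all $A\in\mathcal G_n$, all perturbations with $\|\mathcal E_t\|_{\max}\le\delta$, and all runs of (MD-BR).

**THEOREM 4.** *Suppose $\eta_t\to0$ and $\sum_t\eta_t=\infty$. For $n\ge n_0$ and $0<\delta\le\delta_0$,*
$$c\min\{1,2^{n/6}\delta\}\le\Gamma_n^{\rm Hedge}(\delta)\le C\Big(2^n+\ln\frac1\delta\Big)\delta,\qquad\Gamma_n^{\rm PGD}(\delta)\le Cn\delta .$$
*If also $\delta\le2^{-n}$, then $\Gamma_n^{\rm Hedge}(\delta)\ge2^{n-C\ln n}\,\delta$.*

The lower bounds rest on the following lemma, which turns a staircase into a game. We call $H_t=\sum_{s<t}\eta_s$ the *clock time* of round $t$.

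**LEMMA 5.** *Take a staircase with $K\ge16$, a number $0<\delta\le1/(rG)$, and any step sizes in $(0,1]$. In each case below there are $A\in\mathcal G_{r+1}$, perturbations with $\|\mathcal E_t\|_{\max}\le\delta$, and a run of Hedge with the stated property.*

1. *If $\sum_t\eta_t=\infty$, then $\mathrm{Gap}(x_t)\ge K\delta/40$ infinitely often.*
2. *If a given $T$ satisfies $H_T\ge H_*:=2G\big(r\ln\frac3\delta+e^{8\Lambda}\ln(3rG)\big)$, then $\mathrm{Gap}(x_T)\ge K\delta/40$.*

**PROOF OF LEMMA 5.** *The game.* Put $u=\delta/5$ and $U=1/(2Gu)\ge5r/2$. The rows are $[r]$ and one extra row of constant weight $U$. Weights $\omega$ on $[r]$ represent the strategy $x=(\omega,U)/W$, where $W=U+\sum_b\omega_b$. Put $\phi=U/W$.

The target path begins with an *entry segment* from $U\mathbf 1_r$, which represents the uniform strategy, to $\mathbf 1_r$. This segment has direction $\mathbf 1_r/r$, duration $r\ln U$ and level $0$. The path then repeats the tour with $\kappa=1$ forever. A segment of duration $\tau$ is traversed in clock time $2G\tau\ge2$.

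Each segment, with direction $d$ and level $k$, contributes one column:
$$a=\frac d{2G}+\frac{uk}4\mathbf 1,\qquad\langle a,x\rangle=u\Big(\frac k4+\phi\langle d,\omega\rangle\Big).\tag{3}$$
Its entries are at most $3/4+uK/4\le1$ in absolute value.

*Payoffs on the tour.* Here $\phi\in[1/2,1]$. Suppose $\omega$ is on a segment of level $j$. By property 3, a tour column of level $k$ pays at most
$$u\Big(\frac k4+\frac12-\frac{(k-j-1)_+}4\Big)\le\frac{u(j+3)}4 .$$
The entry column pays at most $u$. By property 2, the column of the current segment pays at least $u(j/4-1)$. Hence
$$u(j/4-1)\le V_A(x)\le u(j/4+1).\tag{4}$$
In one unit of clock time, each weight changes by a factor of at most $e^{3/4}<3$. Apply property 2 at the first point of the next segment. It follows that, during the last unit of the current segment, the next column pays at least $u((j-1)/4-3)$. This is within $4.25u$ of $V_A(x)$.

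*Payoffs on the entry segment.* Here $\omega=\mu\mathbf 1_r$ with $\mu\ge1$, so $\phi\mu\ge1/2$. The entry column pays $u\phi\mu$. By property 3 at $\mathbf 1_r$, every tour column pays at most $u(1/4+\phi\mu/2)\le u\phi\mu$. So the entry column is a best response. During the last unit of clock time it pays at most $3u$, and the next column pays at least $0$.

*The run.* Suppose $x_t$ is the point of the path at clock time $H_t$. The interval $[H_t,H_{t+1}]$ overlaps at most two segments. Let $y_t$ mix their columns in proportion to the overlaps. Let $\mathcal E_t$ add to each of these columns the multiple of $\mathbf 1$ that raises its payoff to $V_A(x_t)+u/2$, leaving the other columns unchanged.

By the estimates above, $\|\mathcal E_t\|_{\max}\le4.75u<\delta$, and $y_t$ is a best response in $C_t$. By (3), the Hedge update moves to the point of the path at clock time $H_{t+1}$. By induction, the run follows the path.

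By (4), the value of $A$ is at most $u$, and the gap on a segment of level $K$ is at least $u(K/4-2)\ge K\delta/40$. Every traversal of such a segment contains an iterate, which proves the first claim. Level $K$ is first reached by clock time $H_*$. Slowing the first tour segment makes this happen exactly at $H_T$, which proves the second. $\square$

The upper bounds come from a limit on how far the value can climb.

**LEMMA 6.** *Suppose $\rho_t\le\rho$ for $s\le t\le T$. Then $V_A(x_T)\le V_A(x_s)+7\rho(M+1)$. Here $M=n$ for PGD, and for Hedge with $\rho\le1$,*
$$M=\min\Big\{2^n+\log_2\frac{\ln(2n/\rho)}{\rho^2},\ \ 1+\log_2\frac{4T}{\rho^2}\Big\}.$$

**PROOF OF THEOREM 4.** For the first lower bound, use Example 1 with
$$R=\min\big\{\lfloor(n-1)/6\rfloor,\ \lfloor\log_2(1/(6\delta))\rfloor\big\}.$$
Then $r+1\le n$, $rG\le6K\le1/\delta$, and $K\delta\ge\min\{2^{n/6-1}\delta,1/12\}$. For the second, use Example 2 with $R=n-O(\log n)$, chosen so that $r+1\le n$ and $rK\le2^n$. Lemma 5 gives both bounds.

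For the upper bounds, sum (1) with $z$ a minimizer of $V_A$:
$$\sum_{t\le T}\eta_t\,\mathrm{Gap}(x_t)\le1+\ln n+\sum_{t\le T}\eta_t\rho_t.\tag{5}$$
Since $\limsup_t\rho_t\le2\delta$ and $\sum_t\eta_t=\infty$, there are arbitrarily late $s$ with $\mathrm{Gap}(x_s)\le3\delta$. Apply Lemma 6 from such an $s$ with $\rho=3\delta$. For Hedge, use the first term of the minimum, which does not depend on $T$. $\square$

**REMARK 1.** *The perturbations in Lemma 5 are constant within each column, so they influence only the opponent's choice. The lower bounds therefore also hold when the learner uses the exact matrix $A$ and only the opponent's matrix is perturbed, the form of mismatch studied in Section 4.2 of [1].*

The games in Lemma 5 have $4K+1$ columns. For the Gray staircase, these can be replaced by mixtures of $O(\log K)$ columns, so the effect does not require a large matrix.

**THEOREM 7 (SQUARE GAMES).** *Let $n\ge n_0$ and $0<\delta\le2^{-n/7}$. There is $A\in\mathcal G_n$ with at most $n$ columns, in which the uniform strategy has gap zero, with the following property. For any step sizes in $(0,1]$ with $\sum_t\eta_t=\infty$, there are perturbations with $\|\mathcal E_t\|_{\max}\le\delta$ and a run of Hedge, with mixed best responses, such that*
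$$\limsup_t\mathrm{Gap}(x_t)\ge c\,2^{n/8}\delta/n .$$

### 4.2 Convergent Perturbed Games

Fix $\varepsilon\in(0,1/2)$. Let $\Gamma_{n,T}$ be the supremum of $\mathrm{Gap}(x_T)$ over all $A\in\mathcal G_n$, all perturbations with $\|\mathcal E_t\|_{\max}\le t^{-\varepsilon}$, and all runs.

**THEOREM 8.** *Let $n\ge n_0$ and $T\ge T_0(\varepsilon)$. For every step-size sequence in $(0,1]$, even one chosen with knowledge of $n$, $T$ and $\varepsilon$,*
$$\Gamma^{\rm Hedge}_{n,T}\ge c_\varepsilon T^{-\varepsilon}\min\{2^{n/6},\ln T\}.$$
*For $\eta_t=t^{-1/2}$,*
$$\Gamma^{\rm Hedge}_{n,T}\le C_\varepsilon T^{-\varepsilon}\ln(nT),\qquad\Gamma^{\rm PGD}_{n,T}\le C_\varepsilon\big(nT^{-\varepsilon}+n^2T^{-1/2}\ln T\big).$$

With $n=\lceil6\log_2\ln T\rceil$, the optimal rate of Hedge is thus $\Theta(T^{-\varepsilon}\log T)$, while PGD achieves $O(T^{-\varepsilon}\log\log T)$.

**PROOF OF THEOREM 8.** Suppose first that $H_T\le T^{\varepsilon/2}$. Take the unperturbed game with one column and two rows, with losses $0$ and $T^{-\varepsilon/2}$. In round $T$ the second row has mass at least $1/(1+e)$. The gap is then at least $T^{-\varepsilon/2}/4$, which suffices.

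Otherwise use Example 1, with the largest $R\le(n-1)/6$ such that $K\le\frac\varepsilon{128}\ln T$, and let $\delta=T^{-\varepsilon}$. Then $e^{8\Lambda}\le T^{\varepsilon/4}$. For large $T$ we have $K\ge16$, $\delta\le1/(rG)$ and $H_*\le T^{\varepsilon/2}$. Apply the second part of Lemma 5 and set $\mathcal E_t=0$ for $t\ge T$. This is admissible because $\delta\le t^{-\varepsilon}$ for $t<T$.

For $\eta_t=t^{-1/2}$, inequality (5) gives some $s\in[T/2,T]$ with
$$\mathrm{Gap}(x_s)\le C_\varepsilon T^{-\varepsilon}+C(\ln n+\nu\ln T)T^{-1/2}.$$
Apply Lemma 6 with $\rho=4(T^{-\varepsilon}+\nu T^{-1/2})$. For Hedge, use the second term of the minimum. $\square$

**REMARK 2.** *The argument in [1] derives its rate from the summability of the step-weighted gaps, which by itself controls only a subsequence. For Hedge and PGD in convergent perturbed games, Lemma 6 supplies the missing step. Let $\eta_t=t^{-p}$ with $\max\{1/2,1-\varepsilon\}<p\le1$. Summability gives an $s\in[T/2,T]$ with gap $o(T^{p-1})$. The later climb is $O((T^{-\varepsilon}+T^{-p})\log T)=o(T^{p-1})$.*

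### 4.3 Exact Best Responses: An Extension to Time-Invariant Games

With a constant step size, the oscillation of the dynamics can take the place of the perturbation. A constant number of extra rows stores a token, which gives the columns of the current segment a bonus of order $\eta$.

**THEOREM 9.** *Let $\mathcal E_t=0$, $n\ge n_0$ and $\eta_t=\eta\le\delta_0$. For each bound below there is $A\in\mathcal G_n$ in which Hedge meets a unique best response in every round and satisfies that bound.*

1. *$\limsup_t\mathrm{Gap}(x_t)\ge c\min\{1,2^{n/6}\eta\}$.*
2. *If $\eta\le2^{-n}$, then $\limsup_t\mathrm{Gap}(x_t)\ge2^{n-C\ln n}\eta$.*
3. *If $\eta=T^{-1/2}$, then $\mathrm{Gap}(x_T)\ge c\min\{2^{n/6},\ln T\}/\sqrt T$.*
4. *If $\eta=T^{-1/2}$ and $T\ge T_0(n)$, then $\mathrm{Gap}(x_T)\ge2^{n-C\ln n}/\sqrt T$.*

*Conversely, $\limsup_t\mathrm{Gap}(x_t)\le C(2^n+\ln\frac1\eta)\eta$ for every $A\in\mathcal G_n$.*

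Thus the entropic version of the question of Koren and Segal requires exponential dependence on the dimension. On the same games, the Euclidean bound of [4] is $O(n^2/\sqrt T)$.

## 5 CONCLUSION

The robustness of heterogeneous learning depends strongly on the mirror map. PGD loses at most a factor linear in the number of actions. For $e^{-2^n}\le\delta\le2^{-n}$, Hedge loses in the worst case a factor equal to the number of faces of the simplex, up to a polynomial in $n$, for all vanishing nonsummable step sizes. We have not determined the exact polynomial factor, the best exponent for square games, or whether the term $\ln(1/\delta)$ in Theorem 4 can be dropped.

## APPENDIX: MISSING PROOFS

**PROOF OF LEMMA 1.** Use the $\ell_1$ norm for Hedge and the $\ell_2$ norm for PGD, and let $g=C_ty_t$. The standard inequalities for a 1-strongly convex mirror map [3] are
$$D(z,x_{t+1})\le D(z,x_t)+\eta_t\langle g,z-x_t\rangle+\tfrac12\eta_t^2\|g\|_*^2,\qquad\|x_{t+1}-x_t\|\le\eta_t\|g\|_* .$$
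Here $\|g\|_*^2\le4\nu$, and $V_A$ is $\sqrt\nu$-Lipschitz. Also $\langle g,z\rangle\le V_A(z)+\|\mathcal E_t\|_{\max}$. Since $y_t$ is a best response, $\langle g,x_t\rangle\ge V_A(x_t)-\|\mathcal E_t\|_{\max}$. Both claims follow. $\square$

**PROOF OF LEMMA 2.** Condition (2) needs checking only for $k\ge j+2$.

*Example 1.* We have $r\le2\sum_i(R2^{i-R}+1)\le6R$. Since $R2^{i-R}\le\lceil R2^{i-R}\rceil\le2^i$, all weights lie in $[1,K/R]$. Counting bit changes gives
$$\Lambda\le\Big(R+2+\sum_i2^{R-i}(i+2)\Big)\ln2\le5K\ln2\le4K.$$
For $j\ge1$, the words $g(j)$ and $g(j+1)$ differ in one bit. Choose $j^*\in\{j,j+1\}$ whose word agrees with $g(k)$ in that bit. For $j=0$, take $j^*=1$. Let $i$ be the highest bit in which $g(k)$ and $g(j^*)$ differ. Then $B(i,g_i(k))\subseteq Z_k\setminus(Z_j\cup Z_{j+1})$. The binary digits of $k-1$ and $j^*-1$ agree above position $i$, so this block has weight $2^i>k-j^*\ge k-j-1$.

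*Example 2.* Choose the tags as independent uniform subsets of an $s$-element set. A given tag lies in the union of two given others with probability $(7/8)^s$. There are $R(R+1)$ labels, so a union bound shows that $s=O(\log R)$ suffices.

It remains to show $Z_k\not\subseteq Z_j\cup Z_{j+1}$. For $j=0$, this holds because $Y_1=\emptyset\ne Y_k$. For $j\ge1$, inclusion would force $Y_k$ to share its label with $Y_{j^*}$ for some $j^*\in\{j,j+1\}$. Both sets would lie in $Y_j\cup Y_{j+1}$ and omit the same number of its elements, at most one. The checksum identifies an omitted element, so $Y_k=Y_{j^*}$, a contradiction. $\square$

**PROOF OF LEMMA 3.** Write $\omega=e^{-\zeta}$, so that $\zeta$ moves with velocity $d$. Put $h=\ln(3rG/\kappa)>1$. We follow the walk $0,1,\dots,K,\dots,1,0$. For a move from $j$ to $j'$, let
$$\theta=\frac\kappa{2w(Z_j\triangle Z_{j'})}\le\frac\kappa2,\qquad\tau=\frac{h+\tau'}\theta+\frac h{\theta^2}.$$
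Here $\tau'$ is the value of $\tau$ for the next move, and $\tau'=0$ for the last move. The move starts at $\zeta=(h+\tau)\chi_j$ and consists of two segments:

| Level | Direction | Duration | Final value of $\zeta$ |
|---|---|---|---|
| $j$ | $-\chi_j+\theta\chi_{j'}$ | $\tau$ | $h\chi_j+\theta\tau\chi_{j'}$ |
| $j'$ | $-\chi_{j'}-\theta\chi_j$ | $h/\theta$ | $(h+\tau')\chi_{j'}$ |

The segments join up and keep $\zeta\ge0$. Since $\chi_0=0$, they start and end at $\zeta=0$. Property 1 is immediate.

On a segment of level $\ell$, every $b\in Z_\ell$ has $\omega_b\le e^{-h}=\kappa/(3rG)$. These rows contribute at most $\kappa/2$ to $\langle|d|,\omega\rangle$, and $\langle\chi_\ell,\omega\rangle\le\kappa/3$. Any other row with $d_b\ne0$ lies in $Z_j\triangle Z_{j'}$ and has $|d_b|=\theta w_b$. Such rows contribute at most $\kappa/2$. This proves property 2.

A segment of level $\ell$ belongs to a move between some $i\le\ell$ and $i+1$. On it, $\omega_b=1$ outside $Z_i\cup Z_{i+1}$, so (2) gives $\langle\chi_k,\omega\rangle\ge(k-\ell-1)_+$. Every direction of level $k$ satisfies $d'\le-\chi_k/2+q$ for some vector $q\ge0$ with $\sum_bq_b\le1/2$. Since $\omega\le\mathbf 1_r$, property 3 follows.

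Finally, let $S$ and $S'$ be the total durations remaining before and after a move. Since $\tau'\le S'$ and $\theta\le1/2$,
$$S+h\le(S'+h)(1+1/\theta)^2\le(S'+h)\theta^{-4}.$$
For $\kappa=1$, multiplying over all $2K$ moves gives the bound $he^{8\Lambda}$. $\square$

**PROOF OF LEMMA 6.** Write $f=V_A$ and $h_j=f(x_s)+7\rho j$. Suppose $f(x_T)>h_L$ for an integer $L\ge1$. It suffices to prove $L\le M$.

As in [4], let $t_j$ be the last time in $[s,T]$ with $f(x_t)\le h_j$, and put $p_j=x_{t_j}$ for $0\le j\le L$. By Lemma 1, $f(x_t)>h_j-\rho$ on $[t_j,T]$. Hence the times $t_j$ increase strictly, and $f(p_{j+1})-f(p_j)>6\rho$.

Suppose $f(z)\le h_j-6\rho$. By convexity, $z'=(z+2p_j)/3$ has $f(z')\le h_j-2\rho$. By (1), $D(z',x_t)$ is nonincreasing on $[t_j,T]$. The map $D(\cdot,p_j)-D(\cdot,p_l)$ is affine, so
$$D(z,p_l)+2D(p_j,p_l)\le D(z,p_j)\qquad(l>j).\tag{6}$$
In particular, (6) holds for $z=p_i$ with $i<j$.

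*PGD.* Expanding (6) with $l=L$ gives $\langle p_i-p_L,p_j-p_L\rangle\le-\frac12\|p_j-p_L\|_2^2<0$ for $i<j<L$. A space of dimension at most $n-1$ contains at most $n$ vectors with pairwise negative inner products. Hence $L\le n$.

*Hedge.* By (6), $D(p_j,p_{j+1})\le\frac12D(p_{j-1},p_j)$. Since $f$ is 1-Lipschitz in $\ell_1$, Pinsker's inequality gives $D(p_{L-1},p_L)\ge\rho^2$. Each log-probability changes by at most $4$ per round, so $D(p_0,p_1)\le4T$. Therefore $L\le1+\log_2(4T/\rho^2)$.

For the other bound, assume $L\ge2^n$. The sets $S_j=\{b:p_{j,b}\ge\rho/(2n)\}$ are nonempty, so $S_i=S_j$ for some $i<j<2^n$. Let $z$ be $p_i$ conditioned on $S_i$. Then $\|z-p_i\|_1\le\rho$, so $f(z)\le h_j-6\rho$. Also $D(z,p_j)\le\ln(2n/\rho)$. Applying (6) and then halving repeatedly gives
$$\rho^2\le D(p_{L-1},p_L)\le2^{-(L-j)}\ln(2n/\rho),$$
which is the remaining bound. $\square$

**PROOF OF THEOREM 7.** Use Example 1 with $R=\lfloor n/8\rfloor$. For large $n$ we have $\delta\le1/(6RK)$. Put $u=\delta/5$ and $U=1/(2Gu)\ge15R^2$.

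*The game.* Form a directed multigraph with $N=2R-1$ vertices. These are the pairs $(i,\beta)$ with $2\le i\le R$ and $\beta\in\{0,1\}$, and a root that stands for $(R+1,0)$, $(1,0)$ and $(1,1)$. For each $i\in[R]$, include all arcs $\alpha:(i+1,\beta')\to(i,\beta)$, with $\beta'=0$ if $i=R$. Every simple cycle has $R$ arcs and spells the binary digits of $j-1$ for a unique $j\in[K]$.

The rows are $[r]$ and the vertices. Let $w^\alpha$ be the restriction of $w$ to $B(i,\beta\oplus\beta')$. The columns are the zero column and, for each arc,
$$a_\alpha=c_\alpha+\tfrac12(\mathbf e_{\rm tail}-\mathbf e_{\rm head}),\qquad c_\alpha=-\frac{w^\alpha}{2G}+\frac u4\beta2^{i-1}\mathbf 1 .$$
There are at most $8R$ rows and $4R-1$ columns, with entries in $[-1,1]$. The columns on cycle $j$ sum to
$$\hat a_j=-\frac{\chi_j}{2G}+\frac{u(j-1)}4\mathbf 1 .$$
Put $\hat a_0=0$. The *response of level $j$* is the uniform mixture over cycle $j$, or the zero column if $j=0$. Its loss vector is $\hat a_j/R$.

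*The target path.* The rows in $[r]$ have weights $\omega$, and the vertex rows have total weight $U$. Define $W$ and $\phi$ as in Lemma 5. The numbers $\langle c_\alpha,x\rangle$ and
$$m=\frac1R\max_{0\le k\le K}\langle\hat a_k,x\rangle\ge0$$
depend only on $\omega$. Give arc $\alpha$ the length $\langle c_\alpha,x\rangle-m$, so that no cycle has positive length. Let $\pi_v$ be the greatest length of a walk ending at $v$, allowing the empty walk. It is attained on a simple path, which uses at most two arcs with any given index $i$. Hence $0\le\pi_v\le uK/2$. With $\bar\pi$ the mean of the $\pi_v$, set
$$x_v=\phi/N+2(\pi_v-\bar\pi).$$
For $\omega\in[0,1]^r$ we have $x_v\ge1/(2N)-uK\ge1/(4N)$. So $\ln(Wx_v)$ is a Lipschitz function of $\omega$ on $[0,1]^r$. Let $L_0$ be a common Lipschitz constant for the $\ell_1$ norm, and take the tour with $\kappa=u/(1+L_0)$.

If $\omega=\mu\mathbf 1_r$ with $\mu\ge1$, then $\langle c_\alpha,x\rangle=u(\beta2^{i-3}-\phi\mu2^i)\le0$. Thus $m=0$ and $\pi=0$ at these points. Start from the uniform strategy, where $\mu=U/N$, and move to $\mathbf 1_r$ along a segment of level $0$ and direction $\kappa\mathbf 1_r$. Then repeat the tour. A segment of duration $\tau$ takes clock time $2GR\tau$.

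*Payoffs.* The definition of $\pi$ gives $\langle a_\alpha,x\rangle=\langle c_\alpha,x\rangle+\pi_{\rm tail}-\pi_{\rm head}\le m$. Some response attains $m$, so $V_A(x)=m$ along the path. In particular, the game has value $0$, the uniform strategy is optimal, and the zero column is a best response on the initial segment.

On a tour segment of level $j$, properties 2 and 3 give
$$u\big((j-1)/4-1\big)\le\langle\hat a_j,x\rangle\le Rm\le uj/4.\tag{7}$$
Let $j'$ be the level of the next segment. As in Lemma 5, $\langle\hat a_{j'},x\rangle\ge u((j-2)/4-3)$ during the last unit of clock time. The deficits $m-\langle a_\alpha,x\rangle$ are nonnegative, and on cycle $k$ they sum to $Rm-\langle\hat a_k,x\rangle$. The zero column has deficit $m\le Rm$. So every column in the current response, and during the last unit every column in the next response, is within $3.5u$ of $V_A(x)$.

*The run.* Let $y_t$ mix the responses of the segments that overlap $[H_t,H_{t+1}]$, in proportion to the overlaps. Up to a multiple of $\mathbf 1$, the loss that keeps Hedge on the path is $Ay_t+\xi_t$ for some vector $\xi_t$. On $[r]$, property 1 gives $|\xi_{t,b}|\le\kappa$, and the same bound holds on the initial segment. The vertex weights are constant on the initial segment. On the tour, $\omega$ has $\ell_1$-speed at most $\kappa$ by property 2, so $|\xi_{t,v}|\le L_0\kappa$. Thus $\|\xi_t\|_\infty\le u$.

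Let $\mathcal E_t$ raise each column used by $y_t$ to payoff $V_A(x_t)$ by a multiple of $\mathbf 1$, and then add $\xi_t$ to every column. Now $y_t$ is a best response, $\|\mathcal E_t\|_{\max}\le4.5u<\delta$, and the run follows the path. By (7), the gap at level $K$ is at least $uK/(8R)$. $\square$

**PROOF OF THEOREM 9.** The upper bound follows as in Theorem 4, with $\rho=3\eta$. For the lower bounds, fix a staircase with $\eta\le1/(rG)$ and its tour with $\kappa=1$.

*Control rows.* Each level has at most four segments. We can therefore color the tour segments with $400$ colors so that distinct segments of one color differ in level by at least $100$. Add to $[r]$ a row $*$ and two rows $(q,0),(q,1)$ for each color $q$, making $P=801$ control rows. Put
$$u=\frac\eta{48P},\qquad U=\frac1{2Gu},\qquad U_0=\frac UP=\frac{24}{G\eta}\ge24r .$$
Initially every row has weight $U_0$. Let $W$ be the total weight and $\phi=U/W$.

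We say that *the token is at $p$* if row $p\ne*$ has weight $U_0e^{\eta/2}$, row $*$ has weight $U_0e^{-\eta/2}$, and the other control rows have weight $U_0$. In that case, for $\omega$ on the tour, $\phi\in[1/2,1]$, and $W$ does not depend on $p$.

For $p'\notin\{p,*\}$, let $[p\to p']=\frac12(\mathbf e_p-\mathbf e_{p'})$. As a loss, it moves the token from $p$ to $p'$, or creates it at $p'$ if $p=*$. Its payoff is zero before the token exists, and at most zero when the token is not at $p$. When the token is at $p$, its payoff does not depend on $p'$ and equals
$$\frac{U_0(e^{\eta/2}-1)}{2W}\ge\frac\eta{8P}=6u.\tag{8}$$

*Columns.* Precede the tour by an entry segment from $U_0\mathbf 1_r$ to $\mathbf 1_r$, with direction $\mathbf 1_r/r$. For each segment $\sigma$, let $X_\sigma=2G\tau_\sigma/\eta\ge2$. Let $N_\sigma$ be the least positive integer with $2N_\sigma+\frac12\ge X_\sigma$, and put
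$$\gamma_\sigma=\frac{X_\sigma}{2N_\sigma+1/2}\in[\tfrac12,1],\qquad b_\sigma=\frac{\gamma_\sigma d_\sigma}{2G}.$$
Exactly $2N_\sigma+\frac12$ steps with loss $b_\sigma$ traverse $\sigma$. For real $i$, let $\psi_\sigma(i)$ be the value of $\langle b_\sigma,x\rangle$ after $i$ such steps, with the token present on the tour and absent on the entry segment. Its derivative is $-\eta\operatorname{Var}_x(b_\sigma)<0$. Put $s_\sigma=\psi_\sigma(2N_\sigma-\frac12)$. By property 2, $|s_\sigma|\le u$ on the tour. For the entry segment, $s_\sigma$ is evaluated one step from the end, so $0\le s_\sigma\le2u$.

Let $o_\sigma=uk/32$ for a tour segment of level $k$, and $o_\sigma=2u$ for the entry segment. Define two *base vectors*:
$$\mathrm{reg}_\sigma=b_\sigma+o_\sigma\mathbf 1,\qquad\mathrm{exit}_\sigma=\tfrac12(b_\sigma+s_\sigma\mathbf 1)+o_\sigma\mathbf 1 .$$
Let $q'$ be the color of the segment after $\sigma$, reading the tour cyclically. A tour segment of color $q$ contributes the three columns
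$$\mathrm{reg}_\sigma+[(q,0)\to(q,1)],\quad\mathrm{reg}_\sigma+[(q,1)\to(q,0)],\quad\mathrm{exit}_\sigma+[(q,0)\to(q',0)].$$
The entry segment contributes $\mathrm{reg}_\sigma$ and $\mathrm{exit}_\sigma+[*\to(q',0)]$. All entries are at most $3/4+u(K/32+3)\le1$ in absolute value.

In the intended run, segment $\sigma$ takes $2N_\sigma$ regular rounds and then one exit round. On the tour, the two regular columns alternate. After $i$ rounds, the payoff of $\mathrm{reg}_\sigma$ minus that of $\mathrm{exit}_\sigma$ is $\frac12(\psi_\sigma(i)-s_\sigma)$. This is positive for $i<2N_\sigma$ and negative for $i=2N_\sigma$. It remains to exclude all other columns.

*Best responses on the entry segment.* Here $\omega=\mu\mathbf 1_r$, $\phi\mu\ge1/2$, and there is no token. By property 3 at $\mathbf 1_r$, a tour column of level $k$ pays at most
$$u\Big(\frac k{32}+\frac12+\frac{\phi\mu}2-\frac{(k-1)_+}{16}\Big)\le u\Big(1+\frac{\phi\mu}2\Big).$$
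The regular entry column pays at least $u(2+\phi\mu/2)$, which is larger.

*Best responses on the tour.* Suppose the current segment has level $j$. Its base vectors pay at least $u(j/32-1)$, and the entry base vectors pay at most $3.5u$. By property 3, a tour base vector of level $k$ pays at most
$$u\Big(\frac k{32}+1-\frac{(k-j-1)_+}{16}\Big)\le u\Big(\frac j{32}+2-\frac{|k-j|}{32}\Big).\tag{9}$$
Call a column *enabled* if it moves the token from its present position. By (8), an enabled column of the current segment pays at least $u(j/32+5)$. This exceeds the payoff of every column that is not enabled. An enabled column of another segment receives the same bonus (8), but it has $|k-j|\ge100$, so it is strictly worse by (9). The intended column is therefore the unique best response in every round.

*The gap.* At $\omega=\mathbf 1_r$ with no token, every column pays at most $3.5u$, which bounds the value of the game. At level $K$ we have $V_A\ge u(K/32+5)$. Hence the gap is at least $uK/32=\eta K/(1536P)$ on every pass through level $K$. Choosing the staircases as in Theorem 4, with $\eta$ in place of $\delta$, proves claims 1 and 2.

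Each segment takes at most $3X_\sigma$ rounds, so level $K$ is reached by round
$$T_*=1+6G\big(r\ln U_0+e^{8\Lambda}\ln(3rG)\big)/\eta .$$
We may increase $N_\sigma$ for the first tour segment, since the bound $\gamma_\sigma\ge1/2$ was not needed for tour segments of level $0$. Each increment delays the run by two rounds, and a segment of level $K$ lasts at least three. So any given $T\ge T_*$ can be made a round of level $K$.

Now let $\eta=T^{-1/2}$. For claim 3, use Example 1 with the largest $R$ such that $6R+P\le n$ and $K\le\frac1{128}\ln T$. Then $e^{8\Lambda}\le T^{1/4}$, so $\eta\le1/(rG)$ and $T_*\le T$ once $\delta_0$ is small enough. For claim 4, use Example 2 with $R=n-O(\log n)$. For fixed $n$, we have $T_*=O(\sqrt T\log T)\le T$ when $T$ is large. $\square$

## REFERENCES

[1] Anonymous. 2026. Last-iterate Convergence of Heterogeneous Learning in Time-Varying Zero-Sum Games. AAMAS 2026 submission 599.

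[2] I. Anagnostides, I. Panageas, N. Patris, and T. Sandholm. 2026. (Doubly) Exponential Lower Bounds for Follow the Regularized Leader in Potential Games. arXiv:2601.23248.

[3] A. Beck and M. Teboulle. 2003. Mirror descent and nonlinear projected subgradient methods for convex optimization. *Operations Research Letters* 31.

[4] G. Beretta, T. Cesari, R. Colomboni, and A. Paudice. 2026. A Minimax Analysis of the Last Iterate of the SubGradient Method in Finite Dimension. arXiv:2607.15980.

[5] Y. Cai, G. Farina, J. Grand-Clément, C. Kroer, C.-W. Lee, H. Luo, and W. Zheng. 2024. Fast Last-Iterate Convergence of Learning in Games Requires Forgetful Algorithms. In *NeurIPS*.

[6] Y. Feng, H. Fu, Q. Hu, P. Li, I. Panageas, B. Peng, and X. Wang. 2023. On the Last-iterate Convergence in Time-varying Zero-sum Games: Extra Gradient Succeeds where Optimism Fails. In *NeurIPS*.

[7] Y. Freund and R. E. Schapire. 1999. Adaptive game playing using multiplicative weights. *Games and Economic Behavior* 29.

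[8] N. J. A. Harvey, C. Liaw, Y. Plan, and S. Randhawa. 2019. Tight analyses for non-smooth stochastic gradient descent. In *COLT*.

[9] P. Jain, D. Nagaraj, and P. Netrapalli. 2021. Making the last iterate of SGD information theoretically optimal. *SIAM Journal on Optimization* 31.

[10] W. H. Kautz and R. C. Singleton. 1964. Nonrandom binary superimposed codes. *IEEE Transactions on Information Theory* 10.

[11] T. Koren and S. Segal. 2020. Open Problem: Tight Convergence of SGD in Constant Dimension. In *COLT*.

[12] Z. Liu and Z. Zhou. 2024. Revisiting the Last-Iterate Convergence of Stochastic Gradient Methods. In *ICLR*.

[13] E. Lockhart, M. Lanctot, J. Pérolat, J.-B. Lespiau, D. Morrill, F. Timbers, and K. Tuyls. 2019. Computing Approximate Equilibria in Sequential Adversarial Games by Exploitability Descent. In *IJCAI*.

[14] P. Parida and L. Moura. 2026. Cover-free families on graphs. arXiv:2605.12634.

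[15] O. Shamir and T. Zhang. 2013. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. In *ICML*.

[16] S. Vansover-Hager, M. Schliserman, O. Schlisselberg, and T. Koren. 2026. Mirror Descent Beyond Euclidean Stability: An Exponential Separation in Initialization Sensitivity. arXiv:2606.11431.

[17] M. Zamani and F. Glineur. 2023. Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134.
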